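# Pinning trajectories with inputs: Almost polynomial recovery under measurement noise for nonlinear systems with a hyperbolic anchor loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman models in input-output coordinates use past outputs as regressors. Measurement noise therefore turns their identification into a deconvolution problem, for which logarithmic rates are typical. We show that excitation removes this barrier. Consider a $C^1$ plant with invertible state Jacobian that has one periodic motion through the origin which is hyperbolic, linearly controllable, and recognizable from its output. Suppose that the noise is sub-exponential with known moments and that the origin lies in the support of the unknown initial distribution. Then $\varepsilon^{-O((\log\log(1/\varepsilon))^2)}$ experiments of length $O(\log(1/\varepsilon))$, driven by repeated random input words, recover the noise-free input-output behavior to accuracy $\varepsilon$. This holds at every noise level, uniformly on compact sets of segments that can be reached from the origin and steered back to it. For uniformly observable $C^2$ plants, we obtain proportional error bounds for bilinear Koopman surrogates and certificates for the noise-free closed loop. Conversely, some plants require $\exp(\varepsilon^{-c})$ experiments, even with adaptive inputs, if the trajectory length is bounded or hyperbolicity is dropped.

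**Keywords:** Koopman operator; Input-output data; Measurement noise; Errors in variables; Sample complexity.

## 1. Introduction

Closed-loop guarantees in Koopman-based control rest on a bound for the surrogate error that is proportional to the lifted state and the input (Strässer et al., 2025, 2026b). Strässer et al. (2026a) carry this approach over to output feedback by lifting an extended state made of past inputs and outputs. They assume a proportional bound on the bilinearization error, as does the state-feedback design of Xie et al. (2026), and they leave finite-sample guarantees for noisy measurements open. Bounded noise can be absorbed into the uncertainty description, as in Liu et al. (2026), but the resulting error does not vanish as more data arrive.

The difficulty is that the extended state is itself measured with noise. Nonparametric regression on exact regressors has polynomial rates, also along a trajectory (Ziemann et al., 2022). With Gaussian errors in the regressors, the optimal rate is logarithmic (Fan and Truong, 1993). The same holds for estimating a manifold from noisy samples (Genovese et al., 2012). Accuracy $\varepsilon$ then costs a number of samples that is exponential in a power of $1/\varepsilon$.

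Deterministic dynamics can help. Hyperbolic orbits can be denoised when the noise is bounded and small, although individual states cannot be recovered under Gaussian noise (Lalley, 1999; Lalley and Nobel, 2006). Consistency is known for certain likelihood and forecasting methods (McGoff et al., 2015; Steinwart and Anghel, 2009). Polynomial rates for differential equations are available with known initial conditions and a vanishing sampling period (see Schötz and Siebel, 2024). We know of no published nonparametric rate that beats the logarithmic one for unstable controlled plants with unknown initial states, a fixed sampling period, and a fixed Gaussian noise level.

In this paper, we prove such a rate for plants with an invertible state Jacobian and one *anchor loop*, assuming known noise moments. Under the observability assumption of Strässer et al. (2026a), an anchor loop exists whenever the linearization at the origin is controllable and has no eigenvalue on the unit circle. No stability, mixing, or hyperbolicity is required of the remaining dynamics.

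The idea is to use the input to create hyperbolicity where it is needed. Any segment on an excursion from the origin can be embedded in a trajectory whose middle is determined exponentially accurately by coarse information about its past and future. Such trajectories may be exponentially rare, and far more frequent ones may differ from them at only a few times. We construct a polynomial of nearly linear degree that suppresses all these competitors. An eigenvalue test on bias-corrected moments then finds the segment. The sample complexity is almost polynomial, and we do not prove that it is polynomial.

Section 2 fixes the setting, and Section 3 proves the recovery theorem. Section 4 derives error bounds and closed-loop certificates. Section 5 gives two examples with exponential lower bounds, and Section 6 concludes.

## 2. Problem setting and background

We describe the experiments in Section 2.1 and the structural assumption in Section 2.2.

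### 2.1 Problem setting

Consider the unknown system

$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k),\qquad \tilde y_k=y_k+w_k, \tag{2.1}$$

with $n$ states, $m$ inputs, and $p$ outputs. Only $u_k$ and $\tilde y_k$ are recorded. Some state coordinates may be angles modulo $2\pi$, in which case $\|x-x'\|$ is the flat distance.

**Assumption 2.1 (Plant).** The maps $f,h$ are $C^1$, with $f(0,0)=0$ and $h(0,0)=0$. The state and input sets $\mathbb X,\mathbb U$ are compact and have the origin as an interior point. The Jacobian $\partial_xf$ is invertible on $\mathbb X\times\mathbb U$, and a bound for $\|h\|$ on this set is known.

Invertibility is automatic for a sampled differential equation. In Section 3, we scale the outputs so that $\|h\|\le1/2$ on $\mathbb X\times\mathbb U$.

An *experiment* of length $T$ applies a word $\mathbf u=u_{0:T-1}\in\mathbb U^T$ from an unobserved initial state. It is *completed* if $x_0,\dots,x_{T-1}\in\mathbb X$. Otherwise it is stopped when the state first leaves $\mathbb X$, and the stop is reported.

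**Assumption 2.2 (Data).** The initial state has an unknown law $\nu$ on $\mathbb X$ whose support contains the origin. The noise has known joint moments, and each of its components satisfies $\mathbb E|w_{k,i}|^q\le(\sigma q)^q$ for all integers $q\ge1$. The initial states and noise sequences of all experiments are mutually independent and do not depend on the words.

The level $\sigma$ is arbitrary, and the noise may be correlated in time. No density is required of $\nu$.

Fix a lag $L\ge1$. A *segment* $z=(x_0,u_{0:L})\in\mathbb X\times\mathbb U^{L+1}$ is *admissible* if $x_0,\dots,x_L\in\mathbb X$. Its *window* is the noise-free vector

$$\omega(z)=(u_{0:L},y_{0:L}).$$

Let $\mathcal W$ be the set of windows of admissible segments. Our goal is to recover $\mathcal W$ on a region of interest.

### 2.2 Loops

A *loop* of length $\ell$ is a trajectory $(\bar x_k,\bar u_k)_{k=0}^{\ell-1}$ in the interior of $\mathbb X\times\mathbb U$ with $\bar x_0=\bar x_\ell=0$. Let $F(x_0,u_{0:\ell-1})=x_\ell$ be the endpoint map. The *monodromy* of the loop is the invertible matrix $\partial_xF(0,\bar u_{0:\ell-1})$. We write concatenation of loops as a product.

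**Definition 2.3 (Anchor loop).** A loop is an *anchor* if it is

1. *hyperbolic:* its monodromy has no eigenvalue on the unit circle;
2. *controllable:* $\partial_uF(0,\bar u_{0:\ell-1})$ has rank $n$;
3. *recognizable:* the origin is the only initial state for which the experiment $\bar u_{0:\ell-1}$ is completed and has the same noise-free outputs as the loop.

Let $\mathcal Z$ be the set of segments $(\bar x_k,\bar u_{k:k+L})$ that occur in some loop. If an anchor exists, $\mathcal Z$ contains a neighborhood of the origin. Indeed, by the implicit function theorem, small changes of the anchor's input connect any two states near the origin.

Section 3 needs no observability beyond recognizability. Section 4 uses the following assumption of Strässer et al. (2026a), in which $\mathcal O_L(x_0,u_{0:L-1})=y_{0:L-1}$.

**Assumption 2.4 (Uniform observability).** There is $\alpha>0$ such that $\|\mathcal O_L(x,\mathbf u)-\mathcal O_L(x',\mathbf u)\|\ge\alpha\|x-x'\|$ for all $x,x'\in\mathbb X$ and $\mathbf u\in\mathbb U^L$.

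Under this assumption, resting at the origin for $\max\{n,L\}$ steps is an anchor exactly when the linearization there is controllable and hyperbolic.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the plant, $\nu$, $\sigma$, $L$, and the region of interest, but not on $T$ or $\varepsilon$.

## 3. Recovery of the input-output behavior from noisy data

Section 3.1 defines the estimator. Section 3.2 constructs the trajectories that it detects, and Section 3.3 contains the main theorem.

### 3.1 A bias-corrected eigenvalue test

The estimator has integer parameters $T,D,J,R$ and real parameters $\tau,\varepsilon\in(0,1)$. Draw $J$ independent words uniformly from $\mathbb U^T$ and apply each of them $R$ times. This takes $d=JR$ experiments.

For a word $\mathbf u$, let $\pi_{\mathbf u}$ be the law of the noise-free output $y=y_{0:T-1}\in\mathbb R^{pT}$, restricted to the event of completion. Its total mass is at most one. On polynomials, define

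$$(\mathcal Sq)(y)=\mathbb E\,q(y+w).$$

Since $\mathcal S-I$ lowers the degree, $\mathcal S^{-1}$ exists and can be computed from the noise moments. An unbiased estimate of $\int q\,d\pi_{\mathbf u}$ is

$$\frac1R\sum_{\text{completed runs of }\mathbf u}(\mathcal S^{-1}q)(\tilde y). \tag{3.1}$$

Let $\Phi(y)$ be the vector of all monomials of degree at most $D$. Let $\hat y$ range over a finite $\varepsilon/4$-net of $\{v\in\mathbb R^p:\|v\|\le1/2\}^{L+1}$. For $0\le t<T-L$, set

$$\Gamma_{\mathbf u}(t,\hat y)=\int\big(\varepsilon^2-\|y_{t:t+L}-\hat y\|^2\big)\,\Phi(y)\Phi(y)^\top d\pi_{\mathbf u}(y). \tag{3.2}$$

Estimate each entry by (3.1) and call the result $\hat\Gamma_{\mathbf u}(t,\hat y)$. The estimator returns

$$\hat{\mathcal W}=\big\{(u_{t:t+L},\hat y):\ \mathbf u\text{ was drawn and }\lambda_{\max}(\hat\Gamma_{\mathbf u}(t,\hat y))>\tau\big\}.$$

The bias correction is classical (Stefanski, 1989; Wu and Yang, 2020), and (3.2) is a localizing matrix in the sense of Lasserre (2011).

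**Lemma 3.1 (Estimation error).** Let Assumptions 2.1 and 2.2 hold. There is $C$, depending only on $\sigma,p,L$, with the following property. If $D\ge T\ge2$ and $R\ge JD^{CD}/(\varepsilon\tau^2)$, then, with probability at least $1-\varepsilon/2$, all the above matrices satisfy $\|\hat\Gamma-\Gamma\|\le\tau$.

*Proof.* Put $K=2D+2$ and $\Lambda=1+3e\sigma K$. On polynomials $q=\sum q_\gamma y^\gamma$ of degree at most $K$, use the norm $\|q\|_\Lambda=\sum|q_\gamma|\Lambda^{|\gamma|}$.

By Hölder's inequality, a joint noise moment of order $j$ has modulus at most $(\sigma j)^j$. The coefficients of degree $|\gamma|-j$ in $\mathcal Sy^\gamma$ therefore have absolute sum at most $\binom{|\gamma|}{j}(\sigma j)^j\le(e\sigma K)^j$. Hence $\|\mathcal S-I\|_\Lambda\le\sum_{j\ge1}3^{-j}=1/2$ and $\|\mathcal S^{-1}y^\gamma\|_\Lambda\le2\Lambda^K$.

Conditionally on a completed trajectory, Hölder's inequality bounds the $L^2$ norm of $\tilde y^\gamma$ by $(1/2+2\sigma K)^{|\gamma|}\le\Lambda^{|\gamma|}$. Thus, for each monomial of degree at most $K$, the estimate (3.1) has variance at most $4\Lambda^{2K}/R$.

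There are at most $2^{pT+K}$ such monomials, and $\Gamma$ has at most $2^{pT+D}$ rows. Each entry of $\Gamma$ is a combination of moments whose coefficients have absolute sum at most $C_0=1+3p(L+1)$. It suffices that every moment error is at most $\tau2^{-pT-D}/C_0$. By Chebyshev's inequality and a union bound, this fails with probability at most $JD^{CD}/(2R\tau^2)$. ∎

### 3.2 Pinning a segment by its past and future

We first show that any loop can be made part of a hyperbolic one, using the standard cone criterion (Katok and Hasselblatt, 1995).

Let $\mathfrak a$ be a hyperbolic loop with monodromy $M$ and splitting $\mathbb R^n=E^u\oplus E^s$. Choose norms in which $M|_{E^s}$ and $M^{-1}|_{E^u}$ have norm at most $\theta_0<1$. Set $|e|=\max\{|e^u|,|e^s|\}$ and fix $\theta\in(\theta_0,1)$.

An invertible matrix $G$ has the *cone property* if every $e\ne0$ with $|e^u|\ge|e^s|$ satisfies

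$$|(Ge)^u|>|(Ge)^s|,\qquad |Ge|>|e|/\theta,$$

and the same holds for $G^{-1}$ with $u$ and $s$ exchanged. This is an open condition, and $M$ satisfies it.

Suppose that $e_{i+1}=G_ie_i$ for $i_0\le i<i_1$, where all $G_i$ have the cone property. Each $e_i$ lies in one of the two cones. Iterating forward or backward accordingly gives

$$|e_i|\le\max\{\theta^{i-i_0}|e_{i_0}|,\ \theta^{i_1-i}|e_{i_1}|\}. \tag{3.3}$$

**Lemma 3.2 (Hyperbolic completion).** Let Assumption 2.1 hold. For every loop $\mathfrak b$, there are $i,j\ge1$ such that the monodromy of $\mathfrak a^j\mathfrak b^i\mathfrak a^j$ has the cone property.

*Proof.* Let $M_{\mathfrak b}$ be the monodromy of $\mathfrak b$, and let $\Delta_i$ be the determinant of the $E^u\to E^u$ block of $M_{\mathfrak b}^i$. Then $\Delta_i$ is a fixed linear functional of $W^i$, where $W$ is the exterior power of $M_{\mathfrak b}$ of order $\dim E^u$.

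Since $W$ is invertible, the Cayley–Hamilton theorem expresses $I$ as a combination of positive powers of $W$. As $\Delta_0=1$, some $i\ge1$ has $\Delta_i\ne0$. Hence $M_{\mathfrak b}^iE^u\cap E^s=\{0\}$.

Let $e\ne0$ with $|e^u|\ge|e^s|$, and put $v=M^je$. Then $|v^s|\le\theta_0^{2j}|v^u|$. For large $j$, the unstable component of $M_{\mathfrak b}^iv$ has norm at least $c|v^u|$, and its stable component has norm at most $C|v^u|$. Thus $G=M^jM_{\mathfrak b}^iM^j$ satisfies

$$|(Ge)^u|\ge c\theta_0^{-2j}|e|,\qquad |(Ge)^s|\le C\theta_0^{2j}|(Ge)^u|.$$

The same argument applies to $G^{-1}$, because $M_{\mathfrak b}^{-i}E^s\cap E^u=\{0\}$. Taking $j$ large proves the claim. ∎

**Remark 3.3.** Suppose that Assumption 2.4 holds and the linearization at the origin is controllable. Then *any* hyperbolic loop yields an anchor. To see this, apply Lemma 3.2 with $\mathfrak b$ resting at the origin for $\max\{n,L\}$ steps. The resulting loop is controllable and recognizable, and (3.3) excludes eigenvalues of modulus one. For example, $x^+=x+x^2+u$, $y=x$ on $\mathbb X=\mathbb U=[-1/4,1/4]$ has a nonhyperbolic origin, but the loop $0\to1/8\to0$ has monodromy $5/4$.

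The next result collects everything we need from the dynamics.

**Proposition 3.4 (Pinning).** Let Assumptions 2.1 and 2.2 hold, and let an anchor exist. Every $z^\circ\in\mathcal Z$ has a neighborhood $\mathcal N$ and constants $a\in(0,1)$, $\kappa\ge1$, and $C,c>0$ as follows. For each $T\ge C$, there are a time $t<T-L$ and a class of completed trajectories of length $T$, called *tracking*, with these properties.

(i) Let $z\in\mathcal N$ and $0<\eta\le1$. Draw $x_0\sim\nu$ and an independent uniform word. With probability at least $e^{-CT}\eta^C$, the trajectory is tracking and $(u_{t:t+L},y_{t:t+L})$ is within $\eta$ of $\omega(z)$.

(ii) Let $y^*$ be the output of a tracking trajectory, and let $y$ be the output of any completed trajectory with the same word. Put $\delta_k=\|y_k-y_k^*\|^2$. Then either

$$\|y_{t:t+L}-y^*_{t:t+L}\|\le Ce^{-cT} \tag{3.4}$$

or

$$1\le\#\{k:\delta_k>a/2\}\le\kappa\,\#\{k:\delta_k\ge a\}. \tag{3.5}$$

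*Proof.* Let $\mathfrak a$ be the anchor, of length $\ell$, and let $\mathfrak b$ be a loop containing $z^\circ$. Let $\mathfrak c$ be the loop given by Lemma 3.2. We call $\mathfrak a$ and $\mathfrak c$ *blocks*. Both begin and end with the anchor.

Choose $r>0$ so that the following holds for both blocks. For initial states within $r$ of the origin and block inputs within $r$ of the nominal one, the trajectory stays in $\mathbb X\times\mathbb U$. Moreover, $\partial_xF$ stays in a ball of matrices that all have the cone property.

There are $a\in(0,1)$ and $\rho\in(0,r]$ with the following property:

> (R) Let a block input be within $\rho$ of the nominal one. Apply it from $x$ with $\|x\|\le\rho$, and from a state $x'$ whose trajectory stays in $\mathbb X$. If all squared output differences in the block are less than $a$, then $\|x'\|\le r$.

Otherwise, let $a,\rho\to0$ and pass to a convergent subsequence of the states $x'$. The limit is a nonzero state that reproduces the outputs of the anchor, which contradicts recognizability.

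Put $k_0=\lfloor T/(3\ell)\rfloor$. Fill the horizon with $k_0$ copies of $\mathfrak a$, then $\mathfrak c$, and then further copies of $\mathfrak a$, the last of which may be truncated. For $T\ge C$, at least $k_0$ full blocks follow $\mathfrak c$. Let $t$ be a time at which $z^\circ$ occurs in a copy of $\mathfrak b$ inside $\mathfrak c$. A trajectory is *tracking* if each block starts within $\rho$ of the origin and has its input within $\rho$ of the nominal one.

*Proof of (i).* By controllability and the implicit function theorem, there is a continuous input $v(x,x')$ of length $\ell$ that steers $x$ to $x'$. It is defined near $(0,0)$ and is nominal at $(0,0)$.

For the block $\mathfrak c$, we build an input that starts at $x$, passes exactly through $z$, and ends at the origin. In the first copy of the anchor, steer to the state from which the nominal inputs lead to the state component of $z$. This state exists and is continuous in $z$ by the inverse function theorem. Apply the inputs of $z$ at the times $t,\dots,t+L$. In the last copy of the anchor, steer to the origin. Use nominal inputs at all other times. The resulting input is continuous in $(x,z)$ and nominal at $(0,z^\circ)$.

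Choose $\rho'\le\rho$ and $\mathcal N$ so that this input and $v(x,0)$ are within $\rho/2$ of their nominal values whenever $\|x\|\le\rho'$ and $z\in\mathcal N$. Perturb $v(x,0)$ by at most $c$, or the input for $\mathfrak c$ by at most $c\eta$. By Lipschitz continuity, the input stays within $\rho$ of the nominal one and the block ends within $\rho'$ of the origin. For $\mathfrak c$, the window also stays within $\eta$ of $\omega(z)$.

Apply Fubini's theorem block by block. For every $\|x_0\|\le\rho'$, the suitable words have volume at least $c^T\eta^C$. Since $\nu(\|x_0\|\le\rho')>0$, this proves (i).

*Proof of (ii).* Call a full block *good* if $\delta_k<a$ at all its times. Let $e_i$ be the difference of the two states at the start of block $i$. By (R), both states are within $r$ of the origin at the start of a good block. Therefore $e_{i+1}=G_ie_i$, where $G_i$ is an average of $\partial_xF$ and has the cone property. On a run of good blocks $i_0,\dots,i_1$, inequality (3.3) gives

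$$\sqrt{\delta_k}\le C\theta^{\min\{i-i_0,\,i_1-i\}}\qquad\text{for all times }k\text{ in block }i. \tag{3.6}$$

Let $n_a=\#\{k:\delta_k\ge a\}$. If $n_a=0$, all full blocks form one run, and (3.6) yields (3.4).

If $n_a\ge1$, there are at most $n_a+1$ maximal runs. By (3.6), each contains at most $C$ times with $\delta_k>a/2$. At most $n_a+1$ blocks lie outside the runs, including the truncated one. This proves (3.5). ∎

### 3.3 Finite-sample recovery

Trajectories of type (3.5) may have exponentially more mass than the tracking ones. The following lemma removes them. We write $\|Q\|_1$ for the sum of the absolute coefficients of $Q$.

**Lemma 3.5 (Isolating polynomial).** For $a\in(0,1)$ and $\kappa\ge1$, there is $C$ with the following property. For all $T\ge2$ and $\lambda\ge1$, some polynomial $Q$ in $T$ variables satisfies

$$\deg Q\le C\lambda T\log T,\qquad \|Q\|_1\le e^{C\lambda T\log T},$$

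and, for $\delta\in[0,1]^T$,

$$Q(\delta)\ge\tfrac12\ \text{ if }\ \textstyle\sum_k\delta_k\le\frac1{CT},\qquad |Q(\delta)|\le e^{-\lambda T}\ \text{ if (3.5) holds.}$$

The proof is in Appendix A. A product of univariate cutoffs would need degree of order $T^2$. We can now state the main result.

**Theorem 3.6 (Almost polynomial recovery).** Let Assumptions 2.1 and 2.2 hold, let an anchor exist, and let $\mathcal K\subset\mathcal Z$ be compact. There is $C$ such that the following holds for every $\varepsilon\in(0,1/3]$. If

$$T\ge C\log\frac1\varepsilon,\quad D\ge CT\log T,\quad J\ge e^{CT},\quad \tau\le e^{-CT\log T},\quad R\ge\frac{JD^{CD}}{\varepsilon\tau^2}, \tag{3.7}$$

then, with probability at least $1-\varepsilon$,

(a) every point of $\hat{\mathcal W}$ is within $\varepsilon$ of $\mathcal W$, and

(b) every point of $\omega(\mathcal K)$ is within $\varepsilon$ of $\hat{\mathcal W}$.

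In particular, as $\varepsilon\to0$, it suffices to take

$$T=O\big(\log(1/\varepsilon)\big),\qquad d=\varepsilon^{-O((\log\log(1/\varepsilon))^2)}.$$

*Proof.* We work on the event of Lemma 3.1. If a point is accepted, then $\lambda_{\max}(\Gamma_{\mathbf u}(t,\hat y))>0$. The scalar factor in (3.2) is therefore positive for some completed trajectory. This proves (a).

For (b), cover $\mathcal K$ by finitely many neighborhoods from Proposition 3.4. Choose at most $C\varepsilon^{-C}$ points $z\in\mathcal K$ whose windows are $\varepsilon/4$-dense in $\omega(\mathcal K)$. We may assume $\varepsilon\ge e^{-T}$.

*Step 1: A suitable word is drawn.* Fix one of these points $z$ and its time $t$. Let $\mathcal G(\mathbf u)$ be the set of initial states whose trajectories are tracking and have their window at time $t$ within $\varepsilon/4$ of $\omega(z)$.

Proposition 3.4(i) gives $\mathbb E_{\mathbf u}\,\nu(\mathcal G(\mathbf u))\ge2e^{-C_1T}$ for a constant $C_1$. Hence a uniform word satisfies $\nu(\mathcal G(\mathbf u))\ge e^{-C_1T}$ with probability at least $e^{-C_1T}$. The probability that no such word is drawn for some $z$ is at most

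$$C\varepsilon^{-C}\exp(-Je^{-C_1T})\le\varepsilon/2.$$

Exclude this event and fix such a word.

*Step 2: A cluster has enough mass.* On completed trajectories, the output vector is Lipschitz in $x_0$ with constant $e^{CT}$. We can therefore partition $\mathbb X$ into $e^{CT}$ cells so small that two completed trajectories from one cell satisfy $\sum_k\delta_k\le\min\{a/2,1/(CT)\}$, where the last constant is that of Lemma 3.5.

Some cell meets $\mathcal G(\mathbf u)$ in a set $\mathcal G'$ of mass at least $e^{-C_2T}$. Let $y^*$ be the output from a point of $\mathcal G'$. Choose $\hat y$ within $\varepsilon/4$ of $y^*_{t:t+L}$.

*Step 3: The test detects the cluster.* With $Q$ from Lemma 3.5, define

$$P(y)=Q\big(\|y_0-y_0^*\|^2,\dots,\|y_{T-1}-y^*_{T-1}\|^2\big).$$

By the choice of $T$, every trajectory of type (3.4) satisfies $\|y_{t:t+L}-\hat y\|\le\varepsilon/2$. The trajectories from $\mathcal G'$ are of this type, since (3.5) fails for them, and they have $P\ge1/2$. Every completed trajectory not of type (3.4) has $|P|\le e^{-\lambda T}$. Hence

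$$\int\big(\varepsilon^2-\|y_{t:t+L}-\hat y\|^2\big)P^2\,d\pi_{\mathbf u}\ \ge\ \tfrac3{16}\varepsilon^2e^{-C_2T}-(L+1)e^{-2\lambda T}.$$

The constant $C_2$ does not depend on $\lambda$. We can thus fix $\lambda$ so that the right-hand side is at least $e^{-C_3T}$.

We have $\deg P\le2\deg Q\le D$ and $\|P\|_1\le(3p)^{\deg Q}\|Q\|_1\le e^{C_4T\log T}$. Testing (3.2) with the coefficient vector of $P$ gives

$$\lambda_{\max}(\Gamma_{\mathbf u}(t,\hat y))\ge e^{-C_3T-2C_4T\log T}>2\tau.$$

So $(u_{t:t+L},\hat y)$ is accepted. It is within $\varepsilon/2$ of $\omega(z)$, which proves (b).

Finally, equality in (3.7), up to rounding, gives $\log d=O(T\log^2T)$. ∎

Theorem 3.6 converts measurements at a fixed noise level into nearly exact data with a prescribed fill distance. The estimator uses neither the state dimension nor the anchor. If $C$ is unknown, one can replace it by any function that tends to infinity as $\varepsilon\to0$. The conclusions (a) and (b) then hold for all sufficiently small $\varepsilon$.

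## 4. Koopman-based output feedback from noisy data

We now evaluate bilinear surrogates on $\hat{\mathcal W}$. Section 4.1 derives proportional error bounds, and Section 4.2 applies them in closed loop.

### 4.1 Proportional error bounds

A window determines the extended state $\xi=(u_{0:L-1},y_{0:L-1})$, the input $u=u_L$, and the successor $\xi^+=(u_{1:L},y_{1:L})$. Let $\Psi$ be a $C^2$ dictionary with $\Psi(0)=0$ and $\|\Psi(\xi)\|\ge\|\xi\|$. For $\Theta=[A\ \ B_0\ \ \tilde B]$, define

$$F_\Theta(\xi,u)=A\Psi(\xi)+B_0u+\tilde B(u\otimes\Psi(\xi)),$$

$$r_\Theta(\omega)=\Psi(\xi^+)-F_\Theta(\xi,u),\qquad s(\omega)=\|\Psi(\xi)\|+\|u\|.$$

Let $\mathcal R$ be a compact neighborhood of the origin in the space of pairs $(\xi,u)$, and let $\mathcal R_\eta$ be its closed $\eta$-neighborhood. The best proportional error constant and its estimate are

$$c_*(\Theta,\mathcal R)=\sup\Big\{\frac{\|r_\Theta(\omega)\|}{s(\omega)}:\ \omega\in\mathcal W,\ (\xi,u)\in\mathcal R\setminus\{0\}\Big\},$$

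$$\hat c(\Theta)=\max\Big\{\frac{\|r_\Theta(\omega)\|}{s(\omega)}:\ \omega\in\hat{\mathcal W},\ (\xi,u)\in\mathcal R_\varepsilon,\ s(\omega)\ge\sqrt\varepsilon\Big\}.$$

Let $\mathcal K$ be the compact set of admissible segments with $(\xi,u)\in\mathcal R$.

**Theorem 4.1 (Proportional bounds from noisy data).** Let Assumptions 2.1, 2.2, and 2.4 hold with $f,h\in C^2$. Suppose that an anchor exists and $\mathcal K\subset\mathcal Z$. For sufficiently small $\varepsilon$, on the event of Theorem 3.6, all $\Theta$ satisfy

$$c_*(\Theta,\mathcal R)-C_\Theta\sqrt\varepsilon\ \le\ \hat c(\Theta)\ \le\ c_*(\Theta,\mathcal R_{2\varepsilon})+C_\Theta\sqrt\varepsilon,\qquad C_\Theta=C(1+\|\Theta\|).$$

*Proof.* Comparing $x_0$ with the origin in Assumption 2.4 gives

$$\alpha\|x_0\|\le\|y_{0:L-1}\|+\|\mathcal O_L(0,u_{0:L-1})\|\le C\|\xi\|. \tag{4.1}$$

Thus every admissible segment satisfies $\|z\|\le C_1s(\omega(z))$. Also $\|r_\Theta(\omega(z))\|\le C_\Theta\|z\|$. The ratio $q=\|r_\Theta\|/s$ is therefore at most $C_\Theta$ on $\mathcal W\setminus\{0\}$.

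If $\omega\in\mathcal W$, $\|\hat\omega-\omega\|\le\varepsilon$, and $s(\hat\omega)\ge\sqrt\varepsilon$, then $\omega\ne0$ for small $\varepsilon$, and

$$|q(\hat\omega)-q(\omega)|\le\frac{\|r_\Theta(\hat\omega)-r_\Theta(\omega)\|+q(\omega)|s(\hat\omega)-s(\omega)|}{s(\hat\omega)}\le C_\Theta\sqrt\varepsilon.$$

Together with Theorem 3.6(a), this proves the upper bound. Together with (b), it gives $q(\omega(z))\le\hat c(\Theta)+C_\Theta\sqrt\varepsilon$ for all $z\in\mathcal K$ with $s(\omega(z))\ge2\sqrt\varepsilon$.

Every remaining $z\ne0$ has $\|z\|\le2C_1\sqrt\varepsilon$. Let $z'$ be its positive multiple of norm $2C_1\sqrt\varepsilon$. For small $\varepsilon$, we have $z'\in\mathcal K$ and $s(\omega(z'))\ge2\sqrt\varepsilon$. Taylor's theorem gives

$$r_\Theta(\omega(z))=r_1z+O(C_\Theta\|z\|^2),\qquad s(\omega(z))=s_1(z)+O(\|z\|^2).$$

Here $r_1$ is linear, and $s_1$ is positively homogeneous with $s_1(z)\ge\|z\|/C_1$. Both $q(\omega(z))$ and $q(\omega(z'))$ are thus within $C_\Theta\sqrt\varepsilon$ of $\|r_1z\|/s_1(z)$. The bound at $z'$ transfers to $z$. ∎

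By (4.1), the condition $\mathcal K\subset\mathcal Z$ holds for every sufficiently small $\mathcal R$. Minimizing $\hat c(\Theta)$ is a second-order cone program. The proportional bound, which Strässer et al. (2026a) take as an assumption, is thus obtained from noisy data.

### 4.2 Closed-loop certificates

The following decrease condition is of the type certified by the sum-of-squares designs of Strässer et al. (2025, 2026a).

**Corollary 4.2 (Exponential convergence).** In the setting of Theorem 4.1, let $\varepsilon$ be sufficiently small and put $\bar c=\hat c(\Theta)+(1+\|\Theta\|)\varepsilon^{1/3}$. Let $V$ be a positive definite quadratic form, let $\Omega=\{\xi:V(\Psi(\xi))\le1\}$, and let $\mu:\Omega\to\mathbb U$ have its graph in $\mathcal R$. Suppose that there is $\gamma\in(0,1)$ such that

$$V\big(F_\Theta(\xi,\mu(\xi))+r\big)\le\gamma V(\Psi(\xi)) \tag{4.2}$$

for all $\xi\in\Omega$ and $\|r\|\le\bar c\,(\|\Psi(\xi)\|+\|\mu(\xi)\|)$.

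Apply $u_k=\mu(\xi_k)$ with noise-free online outputs, from a history with inputs in $\mathbb U$, states $x_{-L},\dots,x_0\in\mathbb X$, and $\xi_0\in\Omega$. Then the state remains in $\mathbb X$ and converges to the origin exponentially.

*Proof.* Theorem 4.1 gives $c_*(\Theta,\mathcal R)\le\bar c$. Suppose that $\xi_k\in\Omega$ and $x_{k-L},\dots,x_k\in\mathbb X$. Then $(x_{k-L},u_{k-L:k})\in\mathcal K\subset\mathcal Z$. This segment lies on a loop, so $x_{k+1}\in\mathbb X$.

Its residual is covered by (4.2), so $V(\Psi(\xi_{k+1}))\le\gamma V(\Psi(\xi_k))$. Induction and (4.1) finish the proof. ∎

The upper bound in Theorem 4.1 gives a converse. Suppose that a design satisfies (4.2) with some constant larger than $c_*(\Theta,\mathcal R_\eta)$ for an $\eta>0$. Then it passes the data-based test for all small $\varepsilon$, with probability at least $1-\varepsilon$. Whether such a design exists depends on the dictionary.

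## 5. Examples with exponential sample complexity

We finally show that the logarithmic trajectory length and the hyperbolicity assumption cannot be dropped. Fix integers $\beta\ge2$ and $b\ge2$. Let $\nu_0$ be the probability density on $(-1,1)$ proportional to $\exp(-1/(1-x^2))$. It satisfies the standard Gevrey bound $\|\nu_0^{(i)}\|_{L^1}\le C^{i+1}(i!)^2$.

The first pair of plants is stable:

$$x^+=x/3+u,\qquad y=\big(x,\ \pm b^{-\beta}\sin(bx)\big), \tag{5.1}$$

with $\mathbb X=[-1,1]$, $\mathbb U=[-1/2,1/2]$, and $\nu=\nu_0$. The second pair has an unstable state $v$ and an angle $x$:

$$v^+=3v+u^{(1)},\qquad x^+=x+u^{(2)},\qquad y=\big(v,\ \cos x-1,\ \sin x,\ \pm b^{-\beta}\sin(bx)\big), \tag{5.2}$$

with $\mathbb X=[-1,1]\times(\mathbb R/2\pi\mathbb Z)$, $\mathbb U=[-1,1]^2$, and $\nu=\nu_0\otimes\nu_0$.

All these plants are bounded in $C^\beta$ uniformly in $b$, have controllable linearizations, and satisfy Assumptions 2.1 and 2.4 with $L=1$. The plants (5.1) have an anchor. The constants of Theorem 3.6 are uniform in $b$ for them, since its proof uses only bounds on $h$ and its Lipschitz constant, and property (R), which the first output supplies. Every loop of (5.2) has the eigenvalue one.

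**Theorem 5.1 (Lower bounds).** Let the noise be independent $N(0,\sigma^2I)$ with $\sigma>0$. Consider a possibly randomized procedure that knows everything except the sign and chooses each input from all earlier observations. Suppose that, for both signs, it finds the sign from $d$ experiments with probability at least $3/4$. Then, with $c>0$ depending only on $\sigma$:

(i) for (5.1) and experiments of length at most $T$, we have $d\ge c\exp\big(c\sqrt{b\,3^{-T}}\big)$;

(ii) for (5.2) and experiments of unlimited length, we have $d\ge c\exp\big(c\sqrt b\big)$.

*Proof.* Suppose that, for every deterministic input policy, the two laws of one experiment have total variation distance at most $\Delta$. Coupling successive experiments shows that $d\Delta\ge1/2$. We therefore fix a policy and bound $\Delta$.

*Step 1: A finite horizon.* Consider the first $k$ measurements $\tilde y$, with $k=T$ in case (i). In case (ii), condition on $v_0$ and let the experiment continue even if $v$ leaves $[-1,1]$.

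Given $\tilde y$, the inputs are fixed. Thus $x_j=3^{-j}x_0+g_j$ in case (i) and $x_j=x_0+g_j$ in case (ii), where $g_j$ depends only on earlier measurements. Set $b'=b\,3^{1-k}$ and $n_j=3^{k-1-j}$ in case (i), and $b'=b$ and $n_j=1$ in case (ii).

Let $\varphi$ be the $N(0,\sigma^2)$ density, and define

$$H(\vartheta)=\prod_{j<k}\varphi\big(\tilde y_j^{\rm last}-b^{-\beta}\sin(n_j\vartheta+bg_j)\big).$$

Let $G(x_0)$ be the product of the Gaussian factors of the other outputs. Since every $n_j$ is odd, the two densities of $\tilde y$ are

$$p_+=\int\nu_0(x)G(x)H(b'x)\,dx,\qquad p_-=\int\nu_0(x)G(x)H(b'x+\pi)\,dx.$$

Only odd Fourier modes of $H$ contribute to the difference. Their coefficients are bounded by the mean $\bar H$, because $H\ge0$. Integrating by parts $K\ge2$ times gives

$$|p_+-p_-|\le5\bar H\,(b')^{-K}\|(\nu_0G)^{(K)}\|_{L^1}. \tag{5.3}$$

The function $G$ is entire. For a complex mean $\zeta'$, we have $|\varphi(y-\zeta')|=\varphi(y-\operatorname{Re}\zeta')\,e^{(\operatorname{Im}\zeta')^2/(2\sigma^2)}$. Integrate the measurements from last to first. For real $x,\vartheta$ and complex $|\zeta|\le1$, this yields

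$$\int|G(x+\zeta)|H(\vartheta)\,d\tilde y\le E,$$

where $E=e^{1/\sigma^2}$ in case (i) and $E=e^{k/\sigma^2}$ in case (ii).

Cauchy's formula now gives $\int|G^{(i)}(x)|\bar H\,d\tilde y\le i!\,E$. By (5.3), the Leibniz rule, and the Gevrey bound,

$$\int|p_+-p_-|\,d\tilde y\le CE\,(CK^2/b')^K.$$

Taking $K$ to be a small multiple of $\sqrt{b'}$ bounds this by $CEe^{-c\sqrt{b'}}$. For bounded $b'$, that bound is trivial. This proves (i).

*Step 2: Long experiments are rare.* For (5.2), we show that $\mathbb P(|v_k|\le1)\le Ce^{-ck}$ in the continued experiment, under every policy.

At the cost of a constant factor, replace the law of $v_0$ by $N(0,8\sigma^2)$. Condition on $x_0$ and on the noise of the other outputs. The Kalman predictor $\hat v_j$ then has the constant error variance $8\sigma^2$ and obeys

$$\hat v_{j+1}=3\hat v_j+u_j^{(1)}+\eta_j,$$

where $\eta_j\sim N(0,64\sigma^2)$ is independent of the past.

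Put $\varrho=4(1+8\sigma)$ and $W(v)=\min\{1,\varrho/|v|\}$. If $|\hat v_j|\le\varrho$, then $W(\hat v_j)=1$, and the conditional mean of $W(\hat v_{j+1})$ is at most $1-\frac12\mathbb P(|\eta_j|>2\varrho)<1$.

If $|\hat v_j|>\varrho$, then $W$ is at least halved unless $|u_j^{(1)}+\eta_j|>|\hat v_j|$. By Markov's inequality, this exception has probability at most $W(\hat v_j)/4$. Hence $\mathbb EW(\hat v_k)\le e^{-ck}$.

Markov's inequality also bounds the conditional probability of $|v_k|\le1$ by $\min\{1,(1+3\sigma)/|\hat v_k|\}\le W(\hat v_k)$. This proves the claim.

An experiment that has stopped by time $k$ is a function of $v_0$ and the first $k$ measurements. Combining the two steps gives

$$\Delta\le Ce^{k/\sigma^2-c\sqrt b}+Ce^{-ck}.$$

Taking $k$ to be a small multiple of $\sqrt b$ proves (ii). ∎

To compare this with Theorem 3.6, consider the output of the plus plant at $x=\pi/(2b)$. It is at distance at least $b^{-\beta}$ from every output of the minus plant. For states within $\pi/(2b)$ of this point, the last component provides the distance. For all other states, the remaining components do.

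Any procedure that achieves (a) and (b) on a neighborhood of the origin with $\varepsilon=b^{-\beta}/3$ therefore finds the sign when $b$ is large. For (5.2), it needs $\exp(c\,\varepsilon^{-1/(2\beta)})$ experiments, whatever their length. For (5.1), the same bound holds at any fixed length, including the length $L+1$ used by Strässer et al. (2026a). Even at length $\frac1{2\beta}\log_3(1/\varepsilon)$, it needs $\exp(c\,\varepsilon^{-1/(4\beta)})$ experiments.

## 6. Conclusion

For plants with an invertible state Jacobian and an anchor loop, measurement noise with known moments can be removed at almost polynomial cost, on compact sets of segments that lie on loops. With uniform observability and $C^2$ dynamics, this gives proportional error bounds and certificates for the noise-free closed loop. The two examples show that short experiments, or the absence of a hyperbolic loop, can make the cost exponential.

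The constants are plant dependent and may be large, so the estimator establishes what is statistically possible and is not proposed as a practical algorithm. It remains open whether the factor $(\log\log(1/\varepsilon))^2$ in the exponent can be removed and whether the noise moments can be learned from the same experiments.

## Appendix A. Construction of the isolating polynomial

Isolating one component of a mixture by a low-degree test is familiar from population recovery (Wigderson and Yehudayoff, 2016). Sherstov (2013) constructs exponentially accurate polynomials of linear degree when every coordinate is close to one of two values. Our coordinates may also lie between $a/2$ and $a$. We handle these with random selecting families of the kind used in group testing (De Bonis et al., 2005).

*Proof of Lemma 3.5.* Let $N$ range over the powers of two with $1\le N<2T$. A *pattern of level $N$* is a pair $B\subset S\subset\{0,\dots,T-1\}$ with $N/2<|S|\le N$ and $|B|\ge|S|/\kappa$. There are at most $(4eT/N)^N$ such patterns.

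A set $F$ *selects* a pattern if $F\cap S$ is a single element of $B$ and $|F\setminus S|\le T/N$. Include each index in $F$ independently with probability $1/(2N)$. The two conditions are independent, and the second has probability at least $1/2$ by Markov's inequality. Thus $F$ selects a given pattern with probability at least

$$\frac{|B|}{2N}\Big(1-\frac1{2N}\Big)^{N-1}\cdot\frac12\ \ge\ \frac1{16\kappa}=:2q.$$

Draw $m_N=\lceil8q^{-1}N\log(4eT/N)\rceil$ independent sets. By the Chernoff bound, fewer than $qm_N$ of them select a given pattern with probability at most $e^{-qm_N/4}$. A union bound gives a list $\mathcal F_N$ of $m_N$ sets in which every pattern of level $N$ is selected at least $qm_N$ times.

Replace each set with more than $1+T/N$ elements by the empty set. This affects no selecting set. Summing over the dyadic levels gives

$$\sum_Nm_N\big(1+\log(1+T/N)\big)\le C_1T. \tag{A.1}$$

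Set $K_N=\lceil8(C_1+\lambda)T/(qa^2m_N)\rceil$ and

$$\psi_N(x)=\sum_{3aK_N/4\le i\le K_N}\binom{K_N}{i}x^i(1-x)^{K_N-i}.$$

This is a binomial tail probability, so $0\le\psi_N(x)\le\min\{1,4x/(3a)\}$ on $[0,1]$. By Hoeffding's inequality, $\psi_N$ is within $e^{-a^2K_N/8}$ of zero on $[0,a/2]$ and within the same distance of one on $[a,1]$. Define

$$Q(\delta)=\prod_N\ \prod_{F\in\mathcal F_N}\Big(1-\sum_{k\in F}\psi_N(\delta_k)\Big).$$

*Size.* The degree of $Q$ is at most $\sum_Nm_NK_N\le C\lambda T\log T$. Each factor has coefficient norm at most $2T\,3^{K_N}$, and there are at most $C_1T$ factors. This gives the bound on $\|Q\|_1$.

*Lower bound near zero.* The sums subtracted in all factors together amount to at most $\frac{4C_1T}{3a}\sum_k\delta_k$. If this is at most $1/2$, then $Q(\delta)\ge1/2$.

*Suppression.* Suppose that (3.5) holds. Then $S=\{k:\delta_k>a/2\}$ and $B=\{k:\delta_k\ge a\}$ form a pattern of some level $N$. Every factor of level $N'$ has modulus at most $1+T/N'$. A factor of level $N$ that selects the pattern has modulus at most $(1+T/N)e^{-a^2K_N/8}$. By (A.1),

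$$|Q(\delta)|\le e^{C_1T}\exp\big(-qm_Na^2K_N/8\big)\le e^{-\lambda T}.\qquad∎$$
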